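# Matching Bounds on the Near-Field Cost of Target Confinement in Planar Quadrature by Expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GIGAQBX algorithm of Wala and Klöckner accelerates Quadrature by Expansion (QBX) by approximating the potential on the whole of every expansion disk. We determine, for the two-dimensional Laplace kernel, how much near-field data any method with this property must deliver to a disk. For an arbitrary set of sources outside the disk, this amount agrees up to absolute constants with an explicit count read from a quadtree, provided that the count is at most $\varepsilon^{-1/3}$, where $\varepsilon$ is the tolerance. A modified algorithm attains the count, up to far-field overhead, and keeps the error bound of GIGAQBX. On fine uniform meshes of a smooth curve, it replaces the neighbor count $M_C$ in the published cost estimate by $\min\{M_C,\sqrt{M_C\log(1/\varepsilon)}\}$, which is optimal for this class under the same proviso. For fixed orders, its evaluation cost is linear in the number of particles and boxes on every mesh that meets the usual QBX refinement conditions and a curvature bound. We construct such meshes, on unions of circles, for which GIGAQBX takes quadratic time.

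## 1. Introduction

An integral equation solver for the Laplace equation repeatedly evaluates layer potentials such as

$$\mathcal S\mu(x)=-\frac1{2\pi}\int_\Gamma \mu(y)\log|x-y|\,ds(y)$$

on and near a curve $\Gamma$. Quadrature by Expansion [9] first replaces the integral by a sum over a set $S$ of quadrature nodes,

$$\phi(x)=\sum_{s\in S}\sigma_s\log|x-s|,\qquad A:=\sum_{s\in S}|\sigma_s|. \tag{1}$$

It then evaluates the order-$q$ Taylor expansion of $\phi$ in disks that touch $\Gamma$. Forming these expansions directly has quadratic cost.

Rachh, Klöckner and O'Neil [11] formed the expansions with a Fast Multipole Method (FMM), whose order they raised by an empirically chosen amount. Wala and Klöckner [14] obtained a rigorous error bound, and decoupled the FMM order $p$ from $q$, by confining each disk to a neighborhood of a quadtree box. The modeled cost of one evaluation by their algorithm, GIGAQBX, is

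$$O\big((N+N_B)\,p(p+q)+qNL+qN_CM_C\big). \tag{2}$$

Here $N=N_S+N_C$ counts sources and centers, and the tree has $N_B$ boxes and $L$ levels. The parameter $M_C$ is the mean number of sources within a fixed number of radii of a center. It lies between about 550 and 1000 in their experiments. They suggest that $M_C$ stays bounded on smooth, locally uniform meshes and that a finer analysis might remove $L$, and they pose the problem of sharpening (2).

Later work extended GIGAQBX to three dimensions and introduced round confinement regions [15], lowered the cost of an individual near-field interaction [16], and proved the three-dimensional error estimates [17]. Skeletonization has been combined with QBX in a direct solver [7]. We know of no earlier lower bound on the cost of confinement, nor of a cost bound for it that dispenses with $M_C$.

This paper determines how far the last two terms of (2) can be improved. We attach to each disk $D$ a computable integer $K_p(D)$ and prove the following.

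- Every method that is accurate to $\varepsilon=2^{-p}$ throughout $D$ must deliver on the order of $\min\{K_p(D),\varepsilon^{-1/3}\}$ numbers to it, whatever expansions it uses (Theorem 6).
- A modification of GIGAQBX replaces the last two terms of (2) by $q\sum_D K_p(D)$ and retains the error bound (Theorems 7 and 8).
- On fine uniform meshes of a smooth curve, the mean of $1+K_p(D)$ is comparable to $\min\{M_C,\sqrt{pM_C}\}$ (Theorem 10).
- On admissible meshes (Definition 4) with $\nu$ sources per panel, the mean of $K_p(D)$ is $O(\nu+p)$, however much the panel sizes vary (Theorem 13).
- For GIGAQBX itself, neither of the two terms can be removed, even on admissible meshes (Theorem 14).

Several of our tools are classical. Rank bounds by rational approximation are developed in [4, 18], and the link between widths and Blaschke products is due to Fisher and Micchelli [8]. Lemma 3 is a finite form of the interpolation theory of Shapiro and Shields [12]. Theorem 6 is an analogue, for numerical rank, of Aikawa's quasiadditivity of capacity over Whitney cubes [1]. The algorithm combines a Barnes–Hut traversal [2] with skeleton charges [10].

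## 2. Overview and Motivation

We identify $\mathbb R^2$ with $\mathbb C$. Sources are distinct, charges are real, and $p,q\ge1$. A center $c$ has an open disk $D_c$ of radius $r_c$ that contains no source. As in the cost analysis of [14], all targets lie in the closed disks. Arithmetic is exact.

We write $X\lesssim Y$ for $X=O(Y)$, and $X\asymp Y$ if this holds in both directions. Constants in Section 3 are absolute. Elsewhere they may depend on the fixed parameters $t_f$ and $n_{\max}$ introduced next.

### 2.1. Target Confinement

We recall what we need from [14, Section 4]. The root box of the quadtree contains all sources and disks. A box $b$ has half-width $|b|$. Its confinement region $\mathsf{TCR}(b)$ is the concentric closed square of half-width $(1+t_f)|b|$, where $0<t_f<1$.

A center passes to a child box only if its disk fits in the child's confinement region. A box is split if more than $n_{\max}\ge1$ of its particles can pass to children. A center owned by a leaf is *leaf-settled* if it could pass to a child. Every other center is *suspended*, and its owner $b$ satisfies $r_c>t_f|b|/2$. A leaf holds at most $n_{\max}$ sources and leaf-settled centers. The parameter $M_C$ is the mean number of sources in the square of half-width $8r_c/t_f$ about $c$.

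For a center owned by $b$, the interaction lists divide the sources into three groups.

1. The *far field* arrives through a single order-$p$ local expansion. Its total cost over all centers is $O((N+N_B)p(p+q))$.
2. The sources of $O(1)$ leaves at least as large as $b$ act directly. These leaves belong to List 1 or List 4 close.
3. The remaining sources are those of the non-leaf boxes in the $5\times5$ block of equal-sized boxes centered on $b$. They are handled by Lists 1 and 3.

For $t_f\le3-3/\sqrt2$, the expansions commit an error $O(2^{-p}A)$ in the potential on $D_c$, and an error $O((q+1)2^{-p}A)$ in its QBX expansion [14, Lemmas 3–5 and Theorem 7]. Every box that reaches $b$ through an expansion is disjoint from $\mathsf{TCR}(b)$. Therefore *every source in $\mathsf{TCR}(b)$ acts directly on every center owned by $b$.*

### 2.2. Confined Schemes

GIGAQBX returns the exact expansion of an approximate potential, a viewpoint taken in [17]. We isolate the property that makes its accuracy essentially independent of $q$.

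**Definition 1 (Confined scheme).** A scheme is *confined with tolerance $\varepsilon$* if it operates as follows. For each center $c$ it has real continuous functions $f_1,\dots,f_{n_c}$ on $D_c$, chosen independently of the charges. Given the charges, it supplies real numbers $\alpha_i$ such that

$$\Big|\phi-\sum_i\alpha_if_i\Big|\le\varepsilon A\quad\text{on }D_c,$$

and it forms the QBX expansion from them. We call the $\alpha_i$ the *inputs* of $c$.

The $f_i$ may be fields of sources, multipoles, proxy charges, polynomials, or functions tailored to the geometry. The inputs may be computed in any manner. In the operation counts of [14], each input costs order $q$, so the work at the centers is comparable to $q\sum_c n_c$. The definition does not cover methods that only aim at the first $q$ Taylor coefficients, such as that of [11].

**Definition 2 (Rank).** For a finite set $X$ outside an open disk $D$, let $R_\varepsilon(X,D)$ be the least dimension of a real space of continuous functions on $D$ that approximates every function $\log|x-s|$, $s\in X$, uniformly to within $\varepsilon$.

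Taking unit charges gives

$$n_c\ge R_\varepsilon(X,D_c)\qquad\text{for every }X\subseteq S. \tag{3}$$

### 2.3. Where Savings Are Possible

The following heuristic guides the analysis. Suppose that a unit disk touches a line carrying $M$ sources per unit length. At distance $u$ from the point of contact, the gap between line and disk is about $u^2$. There, a cluster of length $u^2$ can be replaced by $p$ coefficients. The number of inputs should thus be about

$$\int_0^1\min\{M,\,p/u^2\}\,du\asymp\min\{M,\sqrt{pM}\}.$$

A square confinement region does not follow this gap. For a lower bound, the difficulty is to rule out further compression across different clusters.

## 3. Analysis of the Rank of the Near Field

### 3.1. Analytical Preliminaries

For a square $d$, let $\ell_d$ be three times its side length, so that $\operatorname{diam}d<\ell_d/2$. Put $S_d=S\cap d$. We call $d$ *clear* of a disk $D$ if $\operatorname{dist}(d,D)\ge\ell_d$.

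The *dyadic squares* are the half-open squares obtained by quartering the root box repeatedly, whether or not they occur in the tree. A *Whitney square* of $D$ is a clear dyadic square whose parent is not clear. Whitney squares are disjoint, and they cover the sources outside $\overline D$. They satisfy

$$\ell_d\le\operatorname{dist}(z,D)\le3\ell_d\qquad(z\in d), \tag{4}$$

even with $2.95$ in place of $3$. If $D$ has radius $r$, a Whitney square is *near* if it contains a source and $\ell_d\le r$. Near squares lie within $4r$ of the center. They cover all sources outside $\overline D$ that lie within $2r$ of the center.

For a square with $S_d\ne\emptyset$, define Leja points as follows. Set $\pi_0=1$, let $t_{j+1}$ maximize $|\pi_j|$ on $S_d$, and put

$$\pi_{j+1}(z)=\pi_j(z)\,\frac{z-t_{j+1}}{\ell_d},\qquad a_j=\max_{S_d}|\pi_j|.$$

Let $k_d$ be the least $k$ with $a_k\le2^{-p}$. Since $a_{j+1}\le a_j/2$, we have $1\le k_d\le\min\{p,|S_d|\}$. The distinct points $t_1,\dots,t_{k_d}$ form the *skeleton* of $d$. The skeleton does not depend on any disk.

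**Definition 3 (Near-field count).** We set

$$K_p(D)=|S\cap\partial D|+\sum_{d\text{ near}}k_d .$$

In particular, $\sum_cK_p(D_c)\le N_CM_C$.

**Lemma 1 (Replacing a square by its skeleton).** *Let $d$ be clear of $D$, and let $L_1,\dots,L_k$ be the Lagrange polynomials of its skeleton. Fix a continuous branch of $\log(x-s)$ on $\overline D\times\overline d$. For $s\in S_d$ and $x\in\overline D$,*

$$\Big|\log(x-s)-\sum_iL_i(s)\log(x-t_i)\Big|\le2^{-p}.$$

*Proof.* Call the difference $E(x)$. Since $\sum_iL_i=1$, the function $E$ extends analytically to the exterior of $\overline d$ and vanishes at infinity. The interpolation error formula for the Cauchy kernel gives

$$E'(x)=\frac{\pi_k(s)}{\pi_k(x)(x-s)}.$$

At distance $\zeta$ from $d$, this has modulus at most $a_k\ell_d^k\zeta^{-k-1}$. Integrate along the ray from $x$ that points away from the nearest point of $\overline d$. This gives $|E(x)|\le a_k/k$. ∎

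We also use the Chebyshev numbers

$$\tau_j=\ell_d^{-j}\min_P\max_{S_d}|P|,$$

where $P$ ranges over monic polynomials of degree $j$. They satisfy $\tau_j\le a_j$ and $\tau_{i+j}\le\tau_i\tau_j$, so they are nonincreasing.

**Lemma 2 (A large skeleton forces well-spread sources).** *For every integer $\beta\ge1$, there is a set $T_d\subseteq S_d$ of $\lceil k_d/\beta\rceil$ points such that*

$$\prod_{t\in T_d\setminus\{s\}}\frac{|s-t|}{\ell_d}\ge2^{-2p/\beta}\qquad(s\in T_d).$$

*Proof.* We first show that $a_j\le2^j\tau_j$ for $j<k_d$, by the growth argument for pivoted elimination (cf. [3]). Let $P_0$ be $\ell_d^{-j}$ times an extremal polynomial for $\tau_j$. For $1\le i\le j$, set

$$P_i=P_{i-1}-P_{i-1}(t_i)\,\frac{\pi_{i-1}}{\pi_{i-1}(t_i)}.$$

Each step preserves the leading coefficient and at most doubles the maximum on $S_d$. Moreover, $P_i$ vanishes at $t_1,\dots,t_i$. Hence $P_j=\pi_j$, which proves the inequality.

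It follows that $\tau_{k_d-1}\ge2^{-2p}$. With $j=\lfloor(k_d-1)/\beta\rfloor$, we obtain

$$\tau_j^\beta\ge\tau_{j\beta}\ge\tau_{k_d-1}\ge2^{-2p}.$$

Choose $T_d$ to maximize the modulus of the Vandermonde determinant among subsets of $S_d$ of size $j+1=\lceil k_d/\beta\rceil$. Each $s\in T_d$ then maximizes $\prod_{t\in T_d\setminus\{s\}}|z-t|$ over $z\in S_d$. That maximum is at least $\ell_d^j\tau_j$. ∎

### 3.2. Lower Bounds for the Rank

For $|s|,|t|>1$, the Green function of the exterior of the unit disk is

$$g(s,t)=\log\frac{|1-s\bar t|}{|s-t|}=\frac12\log\left(1+\frac{(|s|^2-1)(|t|^2-1)}{|s-t|^2}\right)\ge0. \tag{5}$$

**Lemma 3 (Sources with small Green potential are independent).** *Let $D$ be the unit disk, and let $T$ consist of $n$ points with $1<|t|\le5$. Suppose that*

$$\sum_{t\in T\setminus\{s\}}g(s,t)\le\gamma\qquad(s\in T).$$

*If $80n^2\varepsilon e^{2\gamma}<1$, then $R_\varepsilon(T,D)\ge n$. This remains true if a constant is added to the kernel.*

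*Proof.* Write $T=\{s_1,\dots,s_n\}$, and let $f_j$ be an approximant to $\log|x-s_j|$ in a space $V$. Replace each $f\in V$ by the harmonic function with boundary values $f(\rho e^{i\theta})$. This operation is linear. For $\rho$ close to $1$, the maximum principle shows that the new errors are at most $2\varepsilon$.

Put $w_j=1/s_j$, and apply the functionals

$$\Lambda_iu=-2(1-|w_i|^2)\,\partial u(\bar w_i),$$

where $\partial$ is the complex derivative. They annihilate constants. The gradient estimate for harmonic functions gives $|\Lambda_iu|\le4\sup_D|u|$. Therefore $(\Lambda_if_j)=G+E$, where

$$G_{ij}=\frac{(1-|w_i|^2)\,w_j}{1-\bar w_iw_j},\qquad|E_{ij}|\le8\varepsilon.$$

Set

$$\delta_i=\prod_{l\ne i}\frac{|w_i-w_l|}{|1-\bar w_lw_i|}\ge e^{-\gamma}.$$

The inversion formula for Cauchy matrices gives

$$|(G^{-1})_{ji}|=\frac{1-|w_j|^2}{|w_j|\,\delta_i\delta_j\,|1-\bar w_iw_j|}\le10e^{2\gamma}.$$

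Hence $\|G^{-1}E\|_\infty\le80n^2\varepsilon e^{2\gamma}<1$, and $G+E$ is invertible. Its rank is at most $\dim V$. ∎

Call a family of squares *separated* if $\operatorname{dist}(d,e)\ge\frac12\max\{\ell_d,\ell_e\}$ for any two of its members.

**Lemma 4 (Separating the squares).** *A finite family of disjoint squares satisfying (4) splits into $O(1)$ separated families.*

*Proof.* Suppose that $d$ and $e$ violate separation and that $\ell_e\le\ell_d$. Then (4) gives $3\ell_e\ge\ell_d/2$. Conflicting squares therefore have comparable sizes, and by disjointness each square conflicts with $O(1)$ others. Color the squares greedily. ∎

The next lemma shows that different squares interact weakly on average, however many scales are present.

**Lemma 5 (Decoupling).** *Let $D$ be the unit disk. Consider a finite separated family of squares in $\{|z|\le5\}$ satisfying (4). Put $g_{de}=\sup_{s\in d,\,t\in e}g(s,t)$. For all numbers $n_d\ge0$,*

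$$\sum_{d\ne e}g_{de}n_dn_e\lesssim\sum_dn_d^2.$$

*Proof.* Let $z_d$ be the center of $d$. We have $|s|^2-1\le18\ell_d$ on $d$. Thus (5) and separation give

$$g_{de}\lesssim\frac{\ell_d\ell_e}{(\ell_d+\ell_e+|z_d-z_e|)^2}.$$

Squares with $\lambda\le\ell_e<2\lambda$ lie within $6\lambda$ of the unit circle. By an area comparison, $O(R/\lambda)$ of them have centers within distance $R\ge\lambda$ of a given point. Summing over dyadic values of $R$ gives

$$\sum_{\lambda\le\ell_e<2\lambda}(\ell_d+\ell_e+|z_d-z_e|)^{-2}\lesssim\frac1{\lambda(\ell_d+\lambda)}.$$

Consequently,

$$\sum_{e\ne d}g_{de}\ell_e^{1/2}\lesssim\sum_{\lambda\in2^{\mathbb Z}}\frac{\ell_d\lambda^{1/2}}{\ell_d+\lambda}\lesssim\ell_d^{1/2}.$$

The claim now follows from the symmetry of $g_{de}$ and the inequality

$$2n_dn_e\le n_d^2(\ell_e/\ell_d)^{1/2}+n_e^2(\ell_d/\ell_e)^{1/2}.\qquad∎$$

**Theorem 6.** *There is an absolute constant $c_0>0$ with the following property. Let $S$ be any finite set outside an open disk $D$. Let $X$ consist of the sources on $\partial D$ or in near squares. Then*

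$$R_{2^{-p}}(X,D)\le2K_p(D),$$

*and for every $0<\varepsilon\le2^{-p/2}$,*

$$R_\varepsilon(X,D)\ge\big\lfloor c_0\min\{K_p(D),\varepsilon^{-1/3}\}\big\rfloor.$$

*Proof.* For the upper bound, apply Lemma 1. Use the real and imaginary parts of $\log(x-t_i)$ for each skeleton point, together with $\log|x-s|$ for each $s\in S\cap\partial D$.

For the lower bound, first reduce the radius of $D$ by a small $\eta>0$. This cannot increase the rank. Center a square with $\ell_d=\eta/2$ at each source on the old boundary. For small $\eta$, these squares have $k_d=1$. Together with the old near squares, they form a disjoint family that satisfies (4) for the new disk and has $\sum k_d=K_p(D)$.

Rescale the new disk to the unit disk. This adds a constant to the kernel and places all the squares in $\{|z|\le5\}$. By Lemma 4, we may pass to a separated subfamily with $\sum k_d\gtrsim K_p(D)$.

Let $\beta$ be an integer to be chosen. Take the sets $T_d$ of Lemma 2, with sizes $n_d$ and union $T$. Then

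$$|T|\gtrsim K_p(D)/\beta,\qquad n_d\le p/\beta+1.$$

Lemma 5 gives

$$\sum_d\sum_{s\in T_d}\ \sum_{t\in T\setminus T_d}g(s,t)\lesssim(p/\beta+1)|T|.$$

The innermost sum is therefore $O(p/\beta+1)$ for at least half of the points $s\in T$. Call this set of points $T'$.

Within a single square, (5) gives $g(s,t)\le\log(19\ell_d/|s-t|)$. By Lemma 2,

$$\sum_{t\in T_d\setminus\{s\}}g(s,t)\le\frac p\beta(\log19+2\log2)\qquad(s\in T_d).$$

Since $g\ge0$, every subset of $T'$ satisfies the hypothesis of Lemma 3 with $\gamma=C_1(p/\beta+1)$, where $C_1$ is absolute.

Fix $\beta\ge12C_1/\log2$. Then

$$e^{2\gamma}\le e^{2C_1}2^{p/6}\le e^{2C_1}\varepsilon^{-1/3}.$$

Lemma 3 thus applies to every subset of $T'$ with at most $e^{-C_1}\varepsilon^{-1/3}/9$ points. Since $|T'|\gtrsim K_p(D)$, the result follows. ∎

## 4. The Modified Algorithm

We keep the tree of GIGAQBX and its treatment of groups 1 and 2 of Section 2.1. There are two changes.

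- **Every box containing sources receives a skeleton**, which is shared by all centers.
- **Group 3 is tested for separation against the disk itself**, rather than against a confinement region.

### 4.1. Formal Statement of the Algorithm

*Stage 1: Prepare the geometry.* Build the GIGAQBX tree and lists. For each box containing sources, compute the skeleton and the coefficients of its Lagrange polynomials. For each center $c$, build a list $Y_c$ by visiting the at most 25 boxes that define group 3. A visit to a box $d$ applies the first of these rules that fits.

1. If $d$ contains no sources, stop.
2. If $d$ is clear of $D_c$, enter it in $Y_c$ with its skeleton.
3. If $d$ is a leaf, enter it in $Y_c$ with its sources.
4. Otherwise, visit the children of $d$.

*Stage 2: Evaluate groups 1 and 2.* Proceed as in GIGAQBX. This includes forming the multipole expansion of every box.

*Stage 3: Form skeleton charges.* For each box $d$ containing sources, compute the complex numbers

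$$\hat\sigma_i=\sum_{s\in S_d}\sigma_sL_i(s).$$

*Stage 4: Evaluate group 3.* For each entry of $Y_c$, add to the QBX expansion at $c$ the order-$q$ expansion of its field. For an entry made with its skeleton, this field is $\operatorname{Re}\sum_i\hat\sigma_i\log(x-t_i)$, with the branch of Lemma 1.

Stage 1 is independent of the charges. Beyond the setup of [14], it takes $O(pNL+p^2N_B)$ operations for the skeletons and $O(L)$ operations per list entry. As in [14], we count setup separately from *evaluation*, which consists of Stages 2–4.

### 4.2. Accuracy of the Computed Potential

**Theorem 7.** *Let $t_f\le3-3/\sqrt2$. The modified algorithm is confined with tolerance $O(2^{-p})$. On each closed disk, its output differs from that of unaccelerated QBX by $O((q+1)2^{-p}A)$.*

*Proof.* Groups 1 and 2 are covered by the estimates quoted in Section 2.1. The entries of $Y_c$ partition group 3. By Lemma 1, their total error is the real part of an analytic function bounded by $2^{-p}A$ on $\overline D_c$. By Cauchy's estimate, each of its first $q+1$ Taylor terms obeys the same bound. ∎

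### 4.3. Complexity

**Theorem 8.** *Put $K=\sum_cK_p(D_c)$.*

*(a) The modified algorithm uses $O(K+p(N_C+N_B))$ inputs in total. One evaluation costs*

$$O\big((N+N_B)\,p(p+q)+qK\big).$$

*(b) Suppose that $\varepsilon\le2^{-p/2}$ and that $K_p(D_c)\le\varepsilon^{-1/3}$ for every $c$. Then every confined scheme with tolerance $\varepsilon$ uses at least $c_0K-N_C$ inputs on the same sources and disks.*

*Proof.* Part (b) follows from (3) and Theorem 6.

For (a), groups 1 and 2 supply $O(p)$ inputs per center. Each entry of $Y_c$ carries at most $\max\{p,n_{\max}\}$ charges, and at most 25 entries are starting boxes. Every other entry $d$ has a parent that is not clear, so it lies within $3\ell_d$ of $D_c$. We divide these entries by size.

Suppose that $\ell_d\le r_c$. If $d$ is clear, it is a near Whitney square and carries $k_d$ charges. Otherwise it is a leaf, and it contains a near Whitney square or a source on $\partial D_c$. Since the entries are disjoint, those with $\ell_d\le r_c$ carry at most $n_{\max}K_p(D_c)$ charges in total.

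Suppose that $\ell_d>r_c$. Then $d$ lies within $4\ell_d$ of $c$, so there are $O(1)$ such entries per level. If $c$ is suspended, then $\ell_d\le12r_c/t_f$, and only $O(1)$ levels occur. If $c$ is leaf-settled, its owner is a leaf at least as large as $d$ and within $4\ell_d$ of $d$. For a given $d$ there are $O(1)$ such leaves, each with at most $n_{\max}$ leaf-settled centers. Over all centers, there are thus $O(N_C+N_B)$ entries with $\ell_d>r_c$.

This proves the bound on the inputs, each of which costs $O(q)$. Finally, $L_i$ has degree less than $p$. Hence $\hat\sigma_i$ is a linear combination of the first $p$ moments of the charges in $d$, and these are given by its multipole coefficients. Stage 3 therefore costs $O(p^2N_B)$. ∎

## 5. Results for Discretized Curves

From now on, $\Gamma$ is a finite union of disjoint smooth simple closed curves. It is divided into $P$ panels $\Gamma_k$ of lengths $h_k$. Each panel has $\nu$ sources and $m$ centers. A center $c$ of $\Gamma_k$ has radius $r_c=h_k/2$, and lies at that distance along the normal from a point $x_c\in\Gamma_k$, called its *foot*.

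In a *Gauss mesh*, the sources and the feet on each panel are the nodes of two Gauss–Legendre rules in arc length, and centers are placed on both sides of the curve.

### 5.1. Uniform Meshes

**Lemma 9 (A disk tangent to a curve).** *Let $D$ be the unit disk about $(0,1)$. Suppose that all sources within distance 4 of its center lie on a graph $v=f(u)$, $|u|\le4$, with $f(0)=f'(0)=0$ and $|f''|\le1/4$. The conditions below refer to these sources.*

*(a) Let $M\ge1$. If $O(1+M\rho)$ of them have $|u|\le\rho$, for every $0<\rho\le4$, then*

$$K_p(D)\lesssim\min\{M,\sqrt{pM}\}.$$

*(b) Let $M>0$. If every subinterval of $[0,1]$ of length $1/M$ contains the abscissa of one of them, then*

$$K_p(D)\ge\tfrac1{32}\min\{M,\sqrt{pM}\}-1.$$

*Proof.* The squared distance from such a source $s$ to the center is $1+u^2-2f+f^2$, and $|f|\le u^2/8$. It follows that

$$u^2/7\le\operatorname{dist}(s,D)\le u^2.$$

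Put $u_0=\min\{1,\sqrt{p/M}\}$.

(a) If $p\ge M$, it suffices to count the sources. Let $p<M$. Boundary sources, and squares whose sources all have $|u|\le u_0$, contribute $O(1+Mu_0)$.

A Whitney square containing a source with $\rho\le|u|\le2\rho$ has side at least $\rho^2/63$. This part of the graph has length $O(\rho)$, so it meets $O(1/\rho)$ disjoint squares of that size or larger. Each contributes at most $p$. Summing over $\rho=u_0,2u_0,\dots$ gives $O(p/u_0)$. Both contributions are $O(\sqrt{pM})$.

(b) Select at least $Mu_0/4-1$ sources whose abscissae lie in $[u_0/2,u_0]$ and are at least $1/M$ apart. They lie in near squares with $\ell_d\le u_0^2\le p/M$. If such a square contains $n$ selected sources, then $n\le p/3+1$.

Let $1\le j<n$, and order $j+1$ of these sources by abscissa as $s_0,\dots,s_j$. Then $|s_i-s_l|\ge|i-l|/M$. Every monic polynomial $Q$ of degree $j$ satisfies

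$$1=\Big|\sum_i\frac{Q(s_i)}{\prod_{l\ne i}(s_i-s_l)}\Big|\le\frac{(2M)^j}{j!}\max_{S_d}|Q|.$$

Consequently,

$$a_j\ge\tau_j\ge\frac{j!}{(2p)^j}\ge\Big(\frac j{2ep}\Big)^j.$$

For $j\le p/8$, the right side is at least $(16e)^{-p/8}>2^{-p}$. Thus

$$k_d\ge\min\{n,\lfloor p/8\rfloor+1\}\ge n/8.$$

Summing over the squares proves (b). ∎

**Theorem 10.** *Consider a Gauss mesh of a smooth simple closed curve $\Gamma$, with panels of equal length $h$ below a threshold depending only on $\Gamma$ and $t_f$. Put*

$$\kappa=\min\{M_C,\sqrt{pM_C}\}.$$

*(a) We have $\sum_c(1+K_p(D_c))\asymp N_C\kappa$. One evaluation by the modified algorithm therefore costs*

$$O\big((N+N_B)\,p(p+q)+qN_C\kappa\big).$$

*(b) If $\varepsilon\le2^{-p/2}$ and $\kappa\le\varepsilon^{-1/3}$, then every confined scheme with tolerance $\varepsilon$ has $n_c+2\gtrsim\kappa$ at every center.*

*Proof.* For small $h$, each disk satisfies the graph hypothesis of Lemma 9 after a similarity, and $M_C\asymp\nu$. The proof of that lemma applies to any orientation of the dyadic grid; the bound $n\le p/3+1$ becomes $n\le p/2+1$, which suffices.

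The nodes $\cos\theta_j$ of the $n$-point Gauss–Legendre rule satisfy [13, Theorem 6.21.2]

$$\frac{(j-\frac12)\pi}{n+\frac12}<\theta_j<\frac{j\pi}{n+\frac12}. \tag{6}$$

Consecutive sources are therefore $O(h/\nu)$ apart. Lemma 9(b) gives $1+K_p(D_c)\gtrsim\kappa$ for every $c$. Together with (3) and Theorem 6, this proves (b).

For the upper bound, let $x_c$ have reference coordinate $\cos\theta$. Its arc distance to the nearest panel endpoint is comparable to $h\sin^2\theta$. By (6), the number of sources in an interval of one panel is at most $O(1)$ plus $O(\nu)$ times the integral of $(1-y^2)^{-1/2}$ over that interval in reference coordinates.

For $\rho=O(1)$, it follows that $O(1+\nu\rho/\sin\theta)$ sources lie within arc distance $\rho h$ of $x_c$. Indeed, the integrand is $O(1/\sin\theta)$ if $\rho$ is at most a small multiple of $\sin^2\theta$. Otherwise the integrals sum to $O(\sqrt\rho)=O(\rho/\sin\theta)$.

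Lemma 9(a) now gives $K_p(D_c)\lesssim\sqrt{p\nu/\sin\theta}$. By (6), the mean of $(\sin\theta)^{-1/2}$ over the feet is $O(1)$. We also have $K_p(D_c)\lesssim\nu$. This proves the estimate in (a), and Theorem 8 gives the cost. ∎

### 5.2. Arbitrary Admissible Meshes

**Definition 4 (Admissible mesh).** A mesh is *admissible* if the following hold for all centers $c$ and panels $\Gamma_k$.

- (A1) $\Gamma\cap D_c=\emptyset$.
- (A2) $\operatorname{dist}(c,\Gamma_k)\ge h_k/4$.
- (A3) The curvature of $\Gamma_k$ is at most $5/h_k$ in modulus, and some foot on $\Gamma_k$ is at arc distance at least $h_k/5$ from both ends.

Conditions (A1) and (A2) are Conditions 1 and 3 of [11], which GIGAQBX requires of its input. We add (A3) to express that the panels resolve the curve. Its second clause holds for Gauss meshes. Adjacent panels need not have comparable lengths by assumption, and no lower bound is placed on the gaps between different parts of $\Gamma$.

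**Lemma 11 (Packing at one scale).** *Let $a\ge1$. In an admissible mesh, a disk of radius $aH$ meets $O(a^2)$ panels with lengths in $[H,2H]$.*

*Proof.* For each such panel, take the foot given by (A3) and the unit normal that points toward a center with this foot. Let $\eta=10^{-3}$. By the pigeonhole principle, it suffices to show that two panels cannot have both their feet within $\eta H$ and their normals within $\eta$ of each other.

Suppose that two panels do. Take one foot as the origin and its normal as the vertical direction. By (A3), the interior of each panel contains a graph over $[-2\eta H,2\eta H]$ that passes through its foot and has slope less than $1/10$ in modulus.

The two graphs are disjoint, so one lies strictly above the other. The upper graph passes over the foot of the lower one at a height between $0$ and $3\eta H$. That point is inside the disk at the lower foot, contrary to (A1). ∎

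Summing Lemma 11 over dyadic panel lengths bounds the number of centers that count a given source. The result is

$$M_C\lesssim\nu\log(2h_{\max}/h_{\min}). \tag{7}$$

The logarithm arises because $M_C$ refers to dilated disks. For the disks themselves it disappears: they have *low density* in the sense of [5].

**Lemma 12 (Packing across all scales).** *Fix $a\ge1$. In an admissible mesh, for every point $y$ and every $\rho>0$, there are $O_a(m)$ centers with $r_c\ge\rho$ and $\operatorname{dist}(y,D_c)\le a\rho$.*

*Proof.* By Lemma 11, each dyadic range of radii contributes $O_a(m)$ centers. We may therefore discard radii below $a\rho$ and assume $a=1$. It then suffices to bound the length of a sequence $c_0,\dots,c_n$ of such centers whose radii satisfy $r_i\le\eta r_{i+1}$, where $\eta=2^{-11}$.

Denote the feet by $x_i$, and take $x_0\in\Gamma$ as the origin. Then $|c_0|=r_0$ and $|y|\le3r_0$. For $i\ge1$, condition (A1) and the proximity to $y$ give

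$$r_i\le|c_i|\le r_i+4r_0.$$

Condition (A2) gives $|x_i-c_0|\ge r_i/2$. Hence $r_i/3\le|x_i|\le3r_i$.

Put $e_i=c_i/|c_i|$. Squaring $|x_i-c_i|\le|c_i|$ yields

$$x_i\cdot e_i\ge\frac{|x_i|^2}{2|c_i|}\ge\frac{|x_i|}9.$$

For $j>i$, condition (A1) gives $|x_i-c_j|\ge r_j\ge|c_j|-4r_0$. Squaring this yields

$$x_i\cdot e_j\le\frac{|x_i|^2}{2|c_j|}+4r_0\le14\eta|x_i|.$$

Thus $|e_i-e_j|>1/10$ whenever $1\le i<j\le n$. Since the $e_i$ are unit vectors, $n\le63$. ∎

**Theorem 13.** *Every admissible mesh satisfies*

$$\sum_cK_p(D_c)\lesssim N_C(\nu+p).$$

*One evaluation by the modified algorithm therefore costs $O((N+N_B)p(p+q)+q\nu N_C)$. For fixed $p$, $q$ and $\nu$, this is $O(N+N_B)$.*

*Proof.* Consider the pairs $(c,d)$ in which $d$ is a near square of $D_c$. Call a pair *coarse* if $d$ contains a source from a panel of length at most $\ell_d/8$, and *fine* otherwise.

Let $s$ be a source on a panel of length $h$. Suppose that $s$ lies on $\partial D_c$ or in the square of a fine pair $(c,d)$. Then $\operatorname{dist}(s,D_c)\le24h$. Also $h/4\le|s-c|\le4r_c$ by (A2). By Lemma 12, this happens for $O(m)$ centers. Since $k_d\le|S_d|$, boundary sources and fine pairs contribute $O(mN_S)=O(\nu N_C)$.

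Each coarse pair contributes at most $p$, so it remains to show that there are $O(N_C)$ coarse pairs. Mark one interior point on each panel. We use the well-separated pair decomposition [6] of these $P$ points. It consists of $O(P)$ ordered pairs $(Z,Z')$ of sets of marked points, with

$$\max\{\operatorname{diam}Z,\operatorname{diam}Z'\}\le\tfrac12\operatorname{dist}(Z,Z'),$$

such that every ordered pair of distinct marked points lies in some $Z\times Z'$.

For each center, use Lemma 4 to retain a separated family containing a fixed fraction of its coarse squares. Centers that retain only one square account for at most $N_C$ retained pairs.

Fix any other center $c$ that retains a square. For each retained $d$, choose a marked point $y_d$ within $\ell_d/8$ of $d$. Separation gives $|y_d-y_e|\ge\ell_d/4$ for all retained $e\ne d$. Choose $e$ to minimize this distance, and call the minimum $\rho$. Then

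$$\rho\le9r_c,\qquad\operatorname{dist}(y_d,D_c)\le13\rho.$$

Assign $(c,d)$ to a pair $(Z,Z')$ with $y_d\in Z$ and $y_e\in Z'$. Its distance $\Delta=\operatorname{dist}(Z,Z')$ satisfies $\Delta\le\rho\le2\Delta$.

Since $\operatorname{diam}Z<\rho$, the set $Z$ contains the marked point of no other square retained by $c$. Hence each center is assigned to $(Z,Z')$ at most once. Every center assigned to it has $r_c\ge\Delta/9$, and its disk is within $27\Delta$ of a fixed point of $Z$. Lemma 12 allows $O(m)$ such centers. There are thus $O(mP)=O(N_C)$ coarse pairs. Theorem 8 gives the cost. ∎

### 5.3. Superlinear Examples for GIGAQBX

We finally show that a sharper analysis of the original algorithm could not have produced Theorem 13.

**Theorem 14.** *Fix $0<t_f<1$ and $n_{\max}\ge1$. For any fixed pair of Gauss rules, there are two families of admissible Gauss meshes on unions of disjoint circles, with $N\to\infty$, that have the following properties.*

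*(a) In the first family, the panels of each circle have equal length. GIGAQBX performs $\Omega(N_CN_S)$ direct interactions for every choice of root box, with or without level restriction of the tree. Both sides of (7) are comparable to $N_S$. For root boxes of bounded width, $N_B=O(N)$.*

*(b) In the second family, all panels have equal length and the root box is $[0,1]^2$. We have $M_C=O(1)$, $N_B=O(N)$ and $L\asymp\log N$. Without level restriction, List 3 close generates $\Omega(NL)$ direct interactions.*

*Constants may depend on the Gauss rules.*

*Proof.* (a) Divide a circle $C_0$ of radius $8/\pi$ into eight panels of length 2, so that its disks have radius 1. The exterior centers lie on a concentric circle. Place $C_0$ so that the point of this concentric circle nearest the origin is $z_*=(0.9,0.9)$. Rotate the mesh so that $z_*$ is a center.

The circle $C_0$ lies in $\{|z|>2\}$. Together with its disks, it lies in $\{1/4<|z|<10\}$. Let $\Gamma$ be the union of the scaled copies

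$$C_j=256^{-j}C_0,\qquad0\le j<J.$$

The corresponding annuli are disjoint, so (A1) holds, and (A3) is immediate. Condition (A2) follows from (A1) unless the panel lies on some $C_i$ and the center belongs to some $C_j$ with $j>i$. In that case their distance exceeds $256^{-i}$, which suffices.

A confinement region is an axis-parallel square containing the disk, so it contains the axis-parallel square circumscribed about the disk. For the center $256^{-j}z_*$, this square contains $256^{-j}[-0.1,0.1]^2$. It therefore contains every later circle. By Section 2.1, the number of direct interactions is at least

$$\sum_{j<J}8\nu(J-1-j)\asymp J^2\asymp N_CN_S.$$

The same count gives $M_C\gtrsim N_S$, while $\log(2h_{\max}/h_{\min})\asymp J$.

It remains to count boxes. The particles of $C_j$ lie within $10\cdot256^{-j}$ of the origin, and each is at distance $\gtrsim256^{-j}$ from every other particle. Boxes wider than $256^{-j}$ that contain them are among the $O(1)$ boxes nearest the origin on their level. Subdivision around these particles ends $O(1)$ levels further down. Thus $N_B=O(J)$. Level restriction changes this by a constant factor [14, Remark 14].

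(b) Choose an integer $a$ with $2^{-a}\le t_f/16$. Put

$$w_j=2^{-aj},\qquad\xi_0=0,\qquad\xi_j=w_1+\dots+w_j.$$

For $1\le j\le J$, let $b_j$ be the dyadic square over $[\xi_{j-1},\xi_j)$ that meets the line $v=1/3$. Let $Q$ be the square of side $w_{J+1}$ centered at $(\xi_{J+1},1/3)$.

The square $b_j$ is a left child. The square $Q$ lies to its right, within distance $3w_{j+1}<t_fw_j/2$. The line $v=1/3$ is at least $w_j/3$ from the horizontal sides of $b_j$. Hence $Q$ lies both in $\mathsf{TCR}(b_j)$ and in the parent of $b_j$.

Divide $Q$ into $4^J$ equal cells. Center in each cell a circle of radius $\vartheta2^{-J}w_{J+1}$, where $\vartheta>0$ is a small constant depending on $t_f$. Give each circle eight equal panels.

Add one congruent circle above the midpoint of the top side of each $b_j$. Rotate it so that an exterior center lies vertically below the circle's midpoint. Position it so that this center, its unique lowest particle, is the only particle in $b_j$.

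For small $\vartheta$, the circles are far apart relative to their radii. The mesh is then admissible, and $M_C\le8\nu$. We have $N\asymp4^J$. Distinct particles are at distance $\gtrsim2^{-J}w_{J+1}$, so $L\asymp J$. There are $O(4^J+J)$ boxes meeting $Q$, and the added circles account for $O(J^2)$ more. Thus $N_B=O(N)$.

For large $J$, the parent of $b_j$ is split because it contains $Q$. Hence $b_j$ is a leaf that owns its one center. That center interacts directly with all $8\nu4^J$ sources in $Q$. This gives $\Omega(NJ)$ direct interactions in total. Lists 1 and 4 close account for only $O(N+N_CM_C)=O(N)$ of them [14, Lemmas 11 and 15]. The rest belong to List 3 close. ∎

Part (b) answers in the negative the question about the factor $L$ raised in [14, Remark 14]. On both families, Theorem 13 shows that one evaluation by the modified algorithm takes $O(N)$ operations for fixed orders.

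## 6. Conclusions and Future Work

For the planar Laplace kernel, the count $K_p(D)$ measures the near-field data needed for accuracy throughout an expansion disk. This holds for every source distribution, as long as the count is at most $\varepsilon^{-1/3}$. In that range, skeletons shared by all centers are within a constant factor of the best representation tailored to each disk. On fine uniform meshes of a smooth curve, the term $N_CM_C$ in (2) can thus be lowered to $N_C\min\{M_C,\sqrt{pM_C}\}$, and no confined scheme uses asymptotically fewer inputs.

Our results concern operation counts. We have not optimized constants or implemented the algorithm, and the floating-point behavior of the skeleton charges remains to be studied. We also do not know the best exponent in the restriction $K_p(D)\le\varepsilon^{-1/3}$. The most useful extension would be to three dimensions, where the near field typically dominates the cost [16]. It would require a substitute for the Cauchy matrix formula in Lemma 3.
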